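# Networks of Positive Linear Systems under Log-Concave Uncertainty: Dimension-Free Stability Conditions That Are Tight up to a Constant Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a network of positive linear systems is destabilized by a nonnegative, time-invariant random perturbation. When the subsystems are independent and log-concave, we give a deterministic condition that is necessary and sufficient, at every unreliability level up to 1/4, apart from a constant factor in the gain of the perturbation. This factor depends only on the order of one subsystem. For independent gamma-distributed parameters of shape at least one, we give an explicit condition of the same kind that can be checked in polynomial time. When the data are posynomial in the design variables, this condition yields a convex program that solves the chance-constrained design problem up to a universal factor in the gain. The explicit condition remains sufficient, but need not be necessary, for independent bounded parameters. The constants are explicit but large.

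## I. Introduction

Worst-case robustness of positive linear systems is well understood, since their structured singular value has an exact convex description [2]. Much less is known when the uncertain parameters are random and a small probability $\epsilon$ of instability is tolerated. Sampling methods [3] apply in great generality, but they need on the order of $1/\epsilon$ samples and do not reveal which features of a network determine its reliability.

Ogura and Preciado [1] addressed this problem for a network of $N$ independent subsystems of order $n$ with bounded uncertainty. Using a matrix Bernstein inequality [4], they derived linear matrix inequalities for analysis and a geometric program for design. Their conditions are only sufficient. They contain the factor $\log(nN/\epsilon)$, and they ask one Lyapunov function to serve most realizations. It has remained open what the true stability margin is, and whether a convex program can come close to the best design.

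Random matrix theory does not supply the answer. Latała, van Handel, and Youssef [5] determined the *norm* of a Gaussian matrix with independent entries up to universal constants, but the norm can exceed the spectral radius by an unbounded factor. Results on the spectral radius of inhomogeneous matrices concern centered entries; see [6] for flat variance profiles and [7] for upper tail bounds with a dimensional prefactor. Two-sided estimates for nonnegative polynomials of random variables [8] have constants that depend on the degree, which here grows with the network.

In this paper, we determine the probabilistic stability margin up to a constant factor, for nonnegative uncertainty and every $\epsilon\le 1/4$. For independent log-concave subsystems, we show that the probability of instability is governed by the total Chernoff weight of destabilizing perturbations that act on disjoint sets of subsystems. The factor is proportional to $n$ and does not depend on $N$, $\epsilon$, the graph, or the distributions. This also determines all moments of the Perron root of a nonnegative matrix with independent log-concave rows, up to universal constants. For independent gamma parameters of shape at least one, we reduce the condition to a formula in the closed walks of the mean network. We then use the formula to obtain a convex design program with a constant-factor guarantee.

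The proofs build on known ideas. The local cycle criterion in Lemma 3.5 is of Gruber–Kunz type [9]. Bounding moments by planting one structure at a time is familiar from subgraph counts [10], and moments of anchored cycle sums appear in [7]. The new steps are an ordering of the planted cycles that removes the dimension (Proposition 3.6), and a determinantal inequality that reduces an $\ell_1$-bounded perturbation to a single cycle (Lemma 3.8).

Section II states the problems, Section III solves the analysis problem, and Section IV treats design. Examples are given in Section V.

### A. Mathematical Preliminaries

We write $[N]=\{1,\dots,N\}$. Inequalities between matrices are entrywise. The spectral radius of $X$ is $\rho(X)$, and $X_U$ is the principal submatrix indexed by $U$. The weight $w_\gamma(X)$ of a walk $\gamma$ is the product of the entries of $X$ along it, and $|\gamma|$ is its length. A *cycle* is a closed walk without repeated vertices, taken up to rotation; loops are included. If $X\ge0$ and $\gamma$ is a closed walk through $u$, then $w_\gamma(X)\le (X^{|\gamma|})_{uu}\le\rho(X)^{|\gamma|}$.

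We use three standard facts.

- **P1)** A Metzler matrix $F$ is Hurwitz if and only if $Fy<0$ for some $y>0$. In that case $-F^{-1}\geq0$, and for $X\ge0$ the matrix $F+X$ is Hurwitz if and only if $\rho(-XF^{-1})<1$ [14].
- **P2)** If $X\geq0$ and $\rho(X)>0$, there are $\alpha_{uv}\ge0$, supported on the positive entries of $X$ and summing to one, such that $\rho(Y)\ge\rho(X)\prod_{u,v}(Y_{uv}/X_{uv})^{\alpha_{uv}}$ for all $Y\ge0$. This is the subgradient inequality for $\log\rho$, which is convex in the logarithms of the entries [15].
- **P3)** A matrix $X>0$ is diagonally similar to a positive matrix with entries at most $\max_\gamma w_\gamma(X)^{1/|\gamma|}$, the maximum being over cycles [16].

A random matrix is *log-concave* if it has a log-concave density on some affine subspace. Thus constant entries are allowed. Log-concave laws are preserved by products, linear maps, and reweighting by log-concave functions. They have finite exponential moments near the origin, and they satisfy $P(\theta\mathcal A+(1-\theta)\mathcal B)\geq P(\mathcal A)^\theta P(\mathcal B)^{1-\theta}$ for convex sets $\mathcal A,\mathcal B$ [17]. For monomials, posynomials, and geometric programs we refer to [21].

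## II. Problem Formulation

Consider a network of $N$ subsystems, each with $n$ states:

$$\Sigma_t:\quad \frac{dx}{dt'}=(A_0+t\Delta)x .$$

Here $t'$ is time, $A_0$ is a deterministic Metzler matrix, and $\Delta\ge0$ is random and constant in time. The scalar $t>0$ is the *gain* of the uncertainty. The actual network is $\Sigma_1$.

Fix $\lambda\geq0$. We say that $\Sigma_t$ is *stable with decay rate $\lambda$* if $A_0+t\Delta+\lambda I$ is Hurwitz, and we denote the probability that this fails by $\pi(t)$. If $A_0+\lambda I$ is not Hurwitz, then $\pi\equiv1$. Otherwise we put $G=-(A_0+\lambda I)^{-1}\ge0$.

We work under one of two assumptions.

- **A1)** The $N$ block rows of $\Delta$, each of size $n\times nN$, are independent and log-concave. Entries in the same block row may be dependent. We put $L=\Delta G$.
- **A2)** $\Delta=\sum_{s=1}^m\xi_sb_sc_s^\top$, where $b_s,c_s\ge0$ are deterministic and the $\xi_s\geq0$ are independent. There are $\mu_s>0$ with
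$$E[\xi_s^k]\le\mu_s(\mu_s+1)\cdots(\mu_s+k-1),\qquad k\ge1. \tag{1}$$
We put $\Xi=\operatorname{diag}(\xi_s)$, $D=\operatorname{diag}(\mu_s)$, $H=[c_s^\top Gb_{s'}]_{s,s'}$, and $L=\Xi H$.

Equality holds in (1) for the gamma law with shape $\mu_s$ and unit scale. Other scales can be absorbed into $b_s$. Condition (1) also holds for every $[0,1]$-valued variable with mean at most $\mu_s$.

In both cases, P1) gives

$$\pi(t)=P\bigl(t\rho(L)\ge1\bigr). \tag{2}$$

**Problem 2.1 (Stability analysis).** Given $\epsilon\in(0,1/4]$, find the probabilistic stability margin $t^\star=\sup\{t:\pi(t)<\epsilon\}$.

**Problem 2.2 (Optimal design).** Suppose that the network depends on a vector $r$ of design variables. Given $\epsilon\in(0,1/4]$, find an admissible $r$ of least cost such that $\pi(1)<\epsilon$.

## III. Stability Analysis

The conditions are stated in Subsection III-A and proved in Subsection III-B. Throughout, $A_0+\lambda I$ is Hurwitz.

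### A. Stability Conditions

The *cost* of a matrix $X$ is the Cramér transform

$$J(X)=\sup_\Theta\Bigl\{\langle\Theta,X\rangle-\log E\,e^{\langle\Theta,L\rangle}\Bigr\}.$$

It is convex and vanishes at $E[L]$. When the block rows are independent, it is the sum of their Cramér transforms.

A *failure mode at gain $t$* is a matrix $X\ge0$ with $t\rho(X)\ge1$. Its *support* is the set of $i\in[N]$ for which the $i$th block rows of $X$ and $E[L]$ differ. Define

$$\Psi(t)=\sup\sum_k e^{-J(X^k)},$$

where the supremum is over finite lists of failure modes at gain $t$ with pairwise disjoint supports. If $E[L]$ is itself a failure mode, it may be repeated, and $\Psi(t)=\infty$.

Our main result is the following.

**Theorem 3.1.** *Let $L\geq0$ be an $nN\times nN$ random matrix whose $N$ block rows are independent and log-concave, as is the case under* A1). *Let $\pi$ be given by* (2). *Then, for every $t>0$,*

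$$\pi\Bigl(\frac t{24n}\Bigr)\le\Psi(t)\qquad\text{and}\qquad\min\Bigl\{\Psi(t),\frac14\Bigr\}\le\pi(512\,t).$$

**Corollary 3.2.** *Under the same assumptions, let $\epsilon\in(0,1/4]$ and $\hat t=\sup\{t:\Psi(t)<\epsilon\}$. Then*

$$\frac{\hat t}{24n}\le t^\star\le512\,\hat t .$$

*Moreover, if $\epsilon=4^{-p}$ with $p\ge1$, then*

$$\frac1{2048\,\hat t}\le E[\rho(L)^p]^{1/p}\le\frac{48n}{\hat t}.$$

Two comments on the hypotheses are in order. First, log-concavity cannot simply be dropped. If the scalar $L$ equals $1/\delta$ with probability $\delta$ and zero otherwise, then $\Psi(1)=\infty$ while $\pi(t)\le\delta$ for all $t$. Second, some dependence on $n$ is unavoidable. If $N=1$ and $L$ is diagonal with $n$ independent standard exponential entries, then $\Psi(1/4)<1/4$ while $\rho(L)$ is typically of order $\log n$.

Under A2) we can give an explicit formula. If $t\rho(DH)\ge1$, put $\Phi(t)=\infty$. Otherwise let

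$$T=tH(I-tDH)^{-1}.$$

Equivalently,

$$T_{ss'}=-t\,c_s^\top\Bigl(A_0+\lambda I+t\sum_j\mu_jb_jc_j^\top\Bigr)^{-1}b_{s'}. \tag{3}$$

When $E[\xi_s]=\mu_s$, these are the static gains of the mean network. Let $W_\ell(s,s')$ be the largest weight in $T$ of a walk of length $\ell$ from $s$ to $s'$. Thus $W_1=T$ and $W_{\ell+1}(s,s')=\max_jW_\ell(s,j)T_{js'}$. Define

$$q_s=\min_{\ell\in[m]}\frac{\ell}{W_\ell(s,s)^{1/\ell}}\in(0,\infty],\qquad\Phi(t)=\sum_{s=1}^me^{-q_s}. \tag{4}$$

Once $T$ is known, evaluating $\Phi$ takes $O(m^4)$ operations, regardless of $\epsilon$.

**Theorem 3.3.** *Suppose that* A2) *holds. Then, for every $t>0$,*

$$\pi(t/120)\le\Phi(t).$$

*If each $\xi_s$ has the gamma law with shape $\mu_s\ge1$ and unit scale, then also*

$$\min\{\Phi(t),1/4\}\le\pi(2048\,t).$$

The first inequality also holds under A1) with $n=1$, if we take $H=E[L]$ and $D=I$. The second then holds for $\Delta=\Xi\,E[\Delta]$ with standard exponential $\xi_s$. Hence (4) determines, up to a universal factor, the worst margin over all laws with independent log-concave rows and a given mean.

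For an individual log-concave law, a formula as easy to evaluate as (4) should not be expected.

**Proposition 3.4.** *Let $B$ be the adjacency matrix of a simple graph on $N$ vertices, and let $2\le k\le N$. Take $A_0=-I$, $\lambda=0$, $\epsilon=e^{-kN}$, and $\Delta=\Xi B$, where the $\xi_i$ are independent standard exponentials conditioned to lie in $[0,N]$. If the graph has a $k$-clique, then $t^\star\le4/(kN)$. If every $k$-vertex subgraph has edge density at most $\delta>0$, then $t^\star\ge1/(23\sqrt\delta\,kN)$.*

By [20, Theorem 1], no polynomial-time algorithm separates these two cases for any fixed $\delta$, unless 3SAT on $v$ variables can be solved in time $O(2^{v^{1-\eta}})$ for some $\eta>0$. Under that hypothesis, $t^\star$ has no polynomial-time constant-factor approximation for general laws satisfying A1), when $\log(1/\epsilon)$ is part of the input.

### B. Proof

We begin by replacing the spectral radius with local quantities. For $X\ge0$ and a state $u$, let $Z_u(X)=\sum_{\gamma\ni u}w_\gamma(X)$, the sum being over cycles through $u$.

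**Lemma 3.5.** *Let $X\ge0$.*

1. *If $\rho(X)<1$, then $Z_u(X)<1$ for all $u$.*
2. *If $Z_u(X)\le1$ for all $u$, then $\rho(X)<2$.*

*Proof.* For $Y\ge0$ and $u\in U$, put $g_u^U=\sum_{k\ge0}((Y_U)^k)_{uu}$. Let $f_u^U$ be the total weight in $Y$ of the closed walks in $U$ that start at $u$ and stop at their first return. Then $g_u^U=\sum_{k\ge0}(f_u^U)^k$. Moreover, $\rho(Y_U)<1$ if and only if $g_u^U<\infty$ for all $u\in U$. Since every cycle through $u$ is a first-return walk, taking $Y=X$ proves the first claim.

For the second, take $Y=X/2$. We show that $g_u^U\le2$ by induction on $|U|$. Erasing loops decomposes a first-return walk into a cycle $\gamma\ni u$ and one closed walk in $U\setminus\{u\}$, possibly empty, at each other vertex of $\gamma$. These pieces determine the walk. By the induction hypothesis,

$$f_u^U\le\sum_{\gamma\ni u}w_\gamma(Y)\,2^{|\gamma|-1}=Z_u(X)/2\le1/2 .$$

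Hence $g_u^U\le2$, and so $\rho(Y)<1$. ∎

For a matrix $K$ of nonnegative integers, write $L^{[K]}=\prod_{u,v}L_{uv}^{K_{uv}}$ and $|K|=\sum_{u,v}K_{uv}$. Let $S(K)\subset[N]$ index the nonzero block rows of $K$. The next proposition is the key estimate. It assumes neither independence nor log-concavity.

**Proposition 3.6.** *Let $L\ge0$ be an $nN\times nN$ random matrix with finite moments, and let $q_1,\dots,q_N\in(0,\infty]$. Suppose that*

$$E\bigl[L^{[K]}Z_u(L)\bigr]\le\frac1n\,E\bigl[L^{[K]}\bigr] \tag{5}$$

*for every state $u$ and every $K$ such that $|K|<q_i$ for all $i\in S(K)$, including $K=0$. Then, for every $\beta>1$,*

$$P\bigl(\rho(L)\ge4\beta\bigr)\le\sum_{i=1}^N\beta^{-q_i}.$$

*The same bound holds for every random $L'\ge0$ such that $E[L'^{[K]}]\le E[L^{[K]}]$ for all $K$.*

*Proof.* Decreasing the $q_i$ preserves the hypothesis. By passing to a limit, we may therefore assume that they are finite. For a cycle $\gamma$, let $q(\gamma)$ be the least $q_i$ among the subsystems that it visits.

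A *chain at $u$* is a sequence $(\gamma_0,\dots,\gamma_h)$ of cycles through $u$ with two properties:

- $q(\gamma_j)\ge q(\gamma_0)$ for all $j$;
- $h\geq0$ is the first index for which $|\gamma_0|+\dots+|\gamma_h|\ge q(\gamma_0)$.

There are finitely many chains. Put

$$a_\gamma=2(2\beta)^{-|\gamma|}w_\gamma(L),\qquad F(L)=\sum_u\ \sum_{\text{chains at }u}\ \prod_{j=0}^ha_{\gamma_j}.$$

We first show that $\rho(L)\ge4\beta$ implies $F(L)\ge1$. By Lemma 3.5 applied to $L/(2\beta)$, some $u$ satisfies $\sum_{\gamma\ni u}a_\gamma>2$. Taking a weighted median of $q(\gamma)$, we find $\tau$ such that

$$\sum_{\gamma\ni u,\ q(\gamma)\le\tau}a_\gamma\ge1,\qquad\sum_{\gamma\ni u,\ q(\gamma)\ge\tau}a_\gamma\ge1 .$$

Fix $\gamma_0$ from the first sum. Any unfinished chain that starts with $\gamma_0$ can be extended by any cycle from the second sum. By backward induction, the chains at $u$ that start with $\gamma_0$ contribute at least $a_{\gamma_0}$ to $F(L)$. Summing over $\gamma_0$ gives $F(L)\ge1$.

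We next bound $E[F(L)]$. Since $2^{1-k}\le1/k$ for integers $k\geq1$, every chain satisfies

$$\prod_ja_{\gamma_j}\le\frac{\beta^{-q(\gamma_0)}}{|\gamma_0|}\prod_jw_{\gamma_j}(L).$$

Consider an unfinished chain, and let $K$ record how often it uses each edge. Then $|K|<q(\gamma_0)\le q_i$ for all $i\in S(K)$. By (5), the expected weights $E[\prod_jw_{\gamma_j}(L)]$ of its one-step extensions sum to at most its own expected weight. By backward induction, the expected weights of the chains at $u$ that start with $\gamma_0$ sum to at most $E[w_{\gamma_0}(L)]$.

Each $\gamma_0$ arises for $|\gamma_0|$ states $u$. Therefore

$$E[F(L)]\le\sum_\gamma\beta^{-q(\gamma)}E[w_\gamma(L)]\le\sum_{i=1}^N\beta^{-q_i}\sum_{u\text{ in subsystem }i}E[Z_u(L)]\le\sum_{i=1}^N\beta^{-q_i},$$

where the last step is (5) with $K=0$. Markov's inequality proves the first claim. The second follows because $F$ is a polynomial with nonnegative coefficients. ∎

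The following consequences of log-concavity are classical [17], [18]. We include a short derivation.

**Lemma 3.7.** *Let $L\ge0$ be log-concave. Let $f(L)=c\prod_{u,v}L_{uv}^{\alpha_{uv}}$ with $c>0$, $\alpha_{uv}\ge0$, and $\sum\alpha_{uv}\le1$. Put $Y=f(L)$. Then:*

1. *$P(Y\ge y/k)\ge P(Y\ge y)^{1/k}$ for $y\geq0$ and $k\ge1$;*
2. *$P(Y\ge\theta E[Y])\ge e^{-\theta}$ for $0\le\theta\le1$;*
3. *$(E[Y^p]/\Gamma(p+1))^{1/p}$ is nonincreasing in $p>0$;*
4. *$E[Y]\ge f(E[L])/2$.*

*Proof.* The function $f$ is concave on the nonnegative orthant. Hence $y\mapsto-\log P(Y\ge y)$ is convex and vanishes at zero, which gives 1). Inverting this function shows that $Y$ has the law of $\psi(\xi)$, where $\xi$ is standard exponential and $\psi\ge0$ is concave and nondecreasing. Then $\psi(\theta)\ge\theta\psi(1)\ge\theta E[Y]$, which gives 2).

For 3), let $p<p'$ and choose $a$ with $E[\psi(\xi)^p]=E[(a\xi)^p]$. The difference $\psi(x)-ax$ changes sign at most once, from positive to negative. So $\psi(\xi)^p$ is dominated by $(a\xi)^p$ in the convex order, and $E[\psi(\xi)^{p'}]\le E[(a\xi)^{p'}]$.

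Finally, apply 3) to a single entry and let $p\to0$. This gives $\exp E[\log L_{uv}]\ge e^{\Gamma'(1)}E[L_{uv}]\ge E[L_{uv}]/2$. Since $E[Y]\ge\exp E[\log Y]$, claim 4) follows. ∎

**Proof of Theorem 3.1.** Replacing $L$ by $tL$, we may assume that $t=1$.

*The first inequality.* We may assume that $\rho(E[L])<1$, since otherwise $\Psi(1)=\infty$.

For $K$ with $E[L^{[K]}]>0$, let $P_K$ be the law of $L$ reweighted by $L^{[K]}/E[L^{[K]}]$, and let $M_K=E_K[L]$ be its mean. Under $P_K$ the block rows are still independent and log-concave. Those outside $S(K)$ keep their original laws, so the support of $M_K$ lies in $S(K)$.

Let $k=|K|\geq1$. Bound the Cramér transform by the relative entropy, and apply Jensen's inequality and then Lemma 3.7.3 to $Y=(L^{[K]})^{1/k}$. This gives

$$J(M_K)\le E_K\log\frac{L^{[K]}}{E[L^{[K]}]}\le\log\frac{E[Y^{2k}]}{E[Y^k]^2}\le\log\binom{2k}k\le k\log4 . \tag{6}$$

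Call $K$ *bad* if $E[L^{[K]}]>0$ and $\rho(M_K)\ge1$. A bad $K$ is nonzero. Choose bad matrices $K^1,K^2,\dots$ greedily: $K^j$ minimizes $|K|$ among the bad $K$ for which $S(K)$ is disjoint from $S(K^1),\dots,S(K^{j-1})$. The process stops after at most $N$ steps. Put $q_i=|K^j|$ for $i\in S(K^j)$, and $q_i=\infty$ for the remaining $i$.

If $K$ is bad, then $S(K)$ meets some $S(K^j)$, and the first such $j$ satisfies $|K^j|\le|K|$. Consequently, a $K$ with $|K|<q_i$ for all $i\in S(K)$ is not bad.

We verify (5) for $L/n$ and such a $K$. There is nothing to prove if $E[L^{[K]}]=0$. Otherwise, a cycle uses some number $j\le n$ of entries from each block row that it visits. By Hölder's inequality and Lemma 3.7.3, the $P_K$-mean of the product of these entries is at most $j!\le n^{j-1}$ times the product of their means. Independence of the block rows gives $E_K[w_\gamma(L)]\le n^{|\gamma|-1}w_\gamma(M_K)$. By Lemma 3.5,

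$$E_K[Z_u(L/n)]\le Z_u(M_K)/n\le1/n .$$

Now apply Proposition 3.6 with $\beta=6$. Since $|S(K^j)|\le|K^j|\le(3/2)^{|K^j|}$,

$$P\bigl(\rho(L)\ge24n\bigr)\le\sum_j|K^j|\,6^{-|K^j|}\le\sum_j4^{-|K^j|}\le\sum_je^{-J(M_{K^j})}\le\Psi(1).$$

The last two steps use (6) and the fact that the $M_{K^j}$ are failure modes with disjoint supports.

*The second inequality.* Let $X^1,X^2,\dots$ be a finite list of failure modes of finite cost with disjoint supports. By P2),

$$\rho(L)\ge g_k(L)\,h_k(L)\quad\text{for each }k,$$

where $g_k$ collects the factors $(L_{uv}/X^k_{uv})^{\alpha_{uv}}$ from the block rows in the support of $X^k$, and $h_k$ collects the others. Since $h_k(E[L])=1$, parts 2) and 4) of Lemma 3.7 give

$$P\bigl(h_k(L)\ge1/16\bigr)\ge e^{-1/8}\ge7/8 . \tag{7}$$

To estimate $g_k$, put $X'=(X^k+E[L])/2$. A point of finite cost lies in the closed convex support of $L$, and $E[L]$ lies in its relative interior. Hence so does $X'$. The domain of the moment generating function of $L$ is open, because each exponential tilt is again log-concave. It follows that some exponential tilt $Q$ has mean $X'$ [19, Ch. 9]. This law is log-concave, and its relative entropy with respect to $P$ is $J(X')\le J(X^k)/2$.

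We have $g_k(X')\ge1/2$. So Lemma 3.7 gives $E_Q[g_k]\ge1/4$ and $Q(g_k\ge1/8)\ge e^{-1/2}>1/2$. For any event $\mathcal A$, the relative entropy is at least $Q(\mathcal A)\log(1/P(\mathcal A))-\log2$. Therefore $P(g_k\ge1/8)\ge e^{-J(X^k)}/4$. By Lemma 3.7.1,

$$p_k:=P\bigl(g_k(L)\ge1/32\bigr)\ge\bigl(e^{-J(X^k)}/4\bigr)^{1/4}.$$

Put $\sigma=\sum_kp_k$ and $a=\min\{\sum_ke^{-J(X^k)},1/4\}$. Subadditivity of the fourth root gives $\sigma\ge(a/4)^{1/4}\ge2a$.

Let $\zeta$ count the $k$ for which both $g_k(L)\ge1/32$ and $h_k(L)\ge1/16$. For each $k$, the variables $g_k(L)$ and $h_k(L)$ are independent, so (7) gives $E[\zeta]\ge7\sigma/8$. The variables $g_k(L)$ are mutually independent, so $E[\zeta^2]\le\sigma+\sigma^2$. By the Cauchy–Schwarz inequality,

$$P\bigl(\rho(L)\ge1/512\bigr)\ge P(\zeta>0)\ge\frac{49}{64}\cdot\frac\sigma{1+\sigma}\ge\frac{49}{64}\cdot\frac{4a}3\ge a .$$

Taking the supremum over lists completes the proof. ∎

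**Proof of Corollary 3.2.** Both $\pi$ and $\Psi$ are nondecreasing, so the bounds on $t^\star$ follow from Theorem 3.1. For $t>\hat t$ we have $P(\rho(L)\ge1/(512t))\ge4^{-p}$, which gives the lower bound on the moment.

For the upper bound, let $k\ge1$ and let $X$ be a failure mode at gain $t/k$. The matrix $E[L]+(X-E[L])/k$ dominates $X/k$, so it is a failure mode at gain $t$. It has the same support as $X$ and cost at most $J(X)/k$. Hence $\Psi(t/k)\le\Psi(t)^k$.

For $t<\hat t$, the variable $Y=t\rho(L)/(24n)$ therefore satisfies $P(Y\ge k)\le4^{-pk}$ for all real $k\ge1$. Thus

$$E[Y^p]\le1+\int_1^\infty p\,e^{p(k-1)}4^{-pk}\,dk\le2 ,$$

and the bound follows on letting $t\uparrow\hat t$. ∎

To prove Theorem 3.3, we need to control perturbations of bounded total size. The quantity $\kappa$ below is the measure of robustness to sparse diagonal uncertainty studied in [11], [12]. The lemma can also be read as a weighted version, up to a constant, of Charbit's spectral form of the Caccetta–Häggkvist problem [13].

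**Lemma 3.8.** *For a square matrix $T\ge0$, let*

$$\kappa=\max_{x\ge0,\ \sum x_s=1}\rho(\operatorname{diag}(x)T),\qquad\chi(T)=\max_{\text{cycles }\gamma}\frac{w_\gamma(T)^{1/|\gamma|}}{|\gamma|}.$$

*Then $\chi(T)\le\kappa\le4e\,\chi(T)$.*

*Proof.* Taking $x$ uniform on a cycle gives the first inequality. For the second, we may assume by continuity that $T>0$. Write $\chi=\chi(T)$, and let $U$ be a set of $j$ indices.

Taking $x$ uniform on $U$ shows that $\rho(T_U)\le j\kappa$. Every cycle in $U$ has geometric mean at most $j\chi$. By P3), the entrywise square of $T_U$ therefore has spectral radius at most $j\chi\,\rho(T_U)\le j^2\kappa\chi$.

Conjugate $T_U$ by the diagonal matrix formed from the square roots of the Perron vector of this entrywise square. Every row then has Euclidean norm at most $j\sqrt{\kappa\chi}$. Hadamard's inequality gives

$$|\det T_U|\le\bigl(j\sqrt{\kappa\chi}\bigr)^j .$$

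Let $x$ attain $\kappa$, so that $\det(I-\operatorname{diag}(x)T/\kappa)=0$. Expand this determinant in principal minors, and use $\sum_{|U|=j}\prod_{s\in U}x_s\le1/j!$. We obtain

$$1\le\sum_{j\ge1}\frac{j^j}{j!}\Bigl(\frac\chi\kappa\Bigr)^{j/2}.$$

Lagrange inversion gives $\sum_{j\ge1}(j^j/j!)(ye^{-y})^j=y/(1-y)$ for $0\le y<1$, and this equals one at $y=1/2$. Hence $\sqrt{\chi/\kappa}\ge e^{-1/2}/2$. ∎

**Proof of Theorem 3.3.** Replacing $H$ by $tH$, we may assume that $t=1$. We regard each row of $L=\Xi H$ as a subsystem of order one. If $\rho(DH)<1$, then P1) shows that, for every diagonal $X\ge0$,

$$\rho\bigl((D+X)H\bigr)<1\iff\rho(XT)<1 . \tag{8}$$

*The first inequality.* We may assume that $\rho(DH)<1$. Suppose first that the $\xi_s$ are gamma variables with arbitrary shapes $\mu_s>0$.

Let $K$ satisfy $E[L^{[K]}]>0$ and $|K|<q_s$ for all $s\in S=S(K)$. Let $X$ be the diagonal matrix of the row sums of $K$. Under $P_K$, the $\xi_s$ are independent gamma variables with shapes $\mu_s+X_{ss}$. Thus $M_K=(D+X)H$.

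If $K\neq0$, then (4) gives $|K|\chi(T_S)<1$, and Lemma 3.8 gives $\rho(XT)<4e<11$. This bound is trivial if $K=0$. By (8),

$$\rho(M_K/11)\le\rho\bigl((D+X/11)H\bigr)<1 .$$

A cycle uses each row at most once, so $E_K[Z_u(L/11)]=Z_u(M_K/11)<1$ by Lemma 3.5. Proposition 3.6 with $\beta=e$ now yields $P(\rho(L)\ge44e)\le\Phi(1)$, and $44e<120$.

For general $\xi_s$, condition (1) says that all mixed moments of $L$ are dominated by those of the gamma model. The last claim of Proposition 3.6 then applies. The same argument covers independent log-concave rows with $H=E[L]$ and $D=I$. Indeed, a monomial of degree $k$ in one row has mean at most $k!$ times its value at $E[L]$, by Hölder's inequality and Lemma 3.7.3.

*The second inequality.* Gamma laws of shape at least one are log-concave. By Theorem 3.1, it suffices to prove that $\Phi(1)\le\Psi(4)$. We may assume that $\rho(DH)<1/4$, since otherwise $\Psi(4)=\infty$. As $D\ge I$,

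$$\rho(T)\le\rho(DT)=\frac{\rho(DH)}{1-\rho(DH)}\le\frac13 .$$

For each $s$ with $q_s<\infty$, choose a closed walk through $s$ that attains (4). Denote its length by $\ell_s$, its vertex set by $\mathcal V_s$, and its weight by $w_s=(\ell_s/q_s)^{\ell_s}$. Then

$$w_s\ge e^{-q_s/e}\geq e^{-q_s/2},\qquad|\mathcal V_s|\le\ell_s=q_sw_s^{1/\ell_s}\le q_s/3 . \tag{9}$$

Each of these walks gives a failure mode. Let $X$ be diagonal, equal to $q_s/\ell_s$ on $\mathcal V_s$ and to zero elsewhere. The walk has weight one in $XT$, so (8) gives $\rho((D+X)H)\ge1$. Hence $(D+X/4)H$ is a failure mode at gain 4 whose support lies in $\mathcal V_s$. The Cramér transform of a gamma variable of shape $\mu$ at $\mu+y$ equals $y-\mu\log(1+y/\mu)\le y$. So this mode has cost at most $q_s/4$.

Go through the indices in order of increasing $q_s$, and keep $s$ if $\mathcal V_s$ is disjoint from the sets of the indices already kept. Then

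$$\Psi(4)\ge\sum_{s'\text{ kept}}e^{-q_{s'}/4}. \tag{10}$$

Assign each $s$ to a kept index $s'$ with $q_{s'}\le q_s$ and $\mathcal V_s\cap\mathcal V_{s'}\ne\emptyset$. A closed walk of length $\ell$ at a vertex $v$ can be a rotation of the chosen walk for at most $\ell$ indices. Therefore

$$\sum_{s:\,v\in\mathcal V_s}w_s\le\sum_{\ell\ge1}\ell\,(T^\ell)_{vv}\le\sum_{\ell\ge1}\ell\,3^{-\ell}=\frac34 .$$

If $s$ is assigned to $s'$, then $e^{-q_s}\le e^{-q_{s'}/2}w_s$ by (9). The indices assigned to $s'$ thus contribute at most

$$e^{-q_{s'}/2}\cdot\frac{q_{s'}}3\cdot\frac34\le e^{-q_{s'}/4}$$

to $\Phi(1)$. Together with (10), this proves that $\Phi(1)\le\Psi(4)$. ∎

**Proof of Proposition 3.4.** Here $L=\Xi B$. Each $\xi_i$ is at least $N/2$ with probability $1/(e^{N/2}+1)\ge e^{-N}$. If there is a $k$-clique, then $\rho(L)\ge(k-1)N/2\ge kN/4$ with probability at least $\epsilon$. This proves the first claim.

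For the second, Chernoff's bound gives $P(\sum_i\xi_i\ge4kN)\le2^Ne^{-2kN}<\epsilon$. Fix a realization with $\sum_i\xi_i<4kN$, and select each vertex $i$ independently with probability $\xi_i/(16N)$. Given that two specified vertices are selected, Markov's inequality shows that at most $k$ vertices are selected with probability at least $1/2$. Counting the edges in selections of at most $k$ vertices gives

$$\frac1{512N^2}\sum_{i,j}B_{ij}\xi_i\xi_j\le\delta k^2 .$$

Finally, $\rho(L)^2\le\sum_{i,j}B_{ij}\xi_i\xi_j$, because the right side is the squared Frobenius norm of $\Xi^{1/2}B\,\Xi^{1/2}$. Hence $\rho(L)<23\sqrt\delta\,kN$. ∎

## IV. Optimal Design

We now turn to Problem 2.2 under A2). The dependence on the positive vector $r$ is assumed to be of the kind used in [1].

- **B1)** $A_0=A_+-A_-$, where $A_-$ is diagonal with monomial diagonal entries. The entries of $A_+$, $b_s$, and $c_s$ are posynomials or zero, and the $\mu_s$ are posynomials.
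- **B2)** The cost $R(r)$ is a posynomial. The admissible $r$ are described by constraints $f_k(r)\le1$ and $g_l(r)=1$, with $f_k$ posynomial and $g_l$ monomial.

Let $R^\star(t)$ be the infimum of $R(r)$ over the admissible $r$ for which $\pi(t)<\epsilon$. Thus $R^\star(1)$ is the optimal value of Problem 2.2.

Consider the following program in $r$, positive vectors $y_s\in\mathbb R^{nN}$, positive scalars $V_\ell(s,s')$, and scalars $z_s\ge1$. All indices range over $[m]$, with $\ell<m$ in (11c).

$$\text{minimize }R(r)\text{ over admissible }r,\text{ subject to}$$

$$\Bigl(A_++\lambda I+120\sum_j\mu_jb_jc_j^\top\Bigr)y_s+120\,b_s<A_-y_s, \tag{11a}$$

$$c_s^\top y_{s'}\le V_1(s,s'), \tag{11b}$$

$$V_\ell(s,j)\,V_1(j,s')\le V_{\ell+1}(s,s'), \tag{11c}$$

$$z_s^\ell\,V_\ell(s,s)\le\ell^\ell, \tag{11d}$$

$$\sum_se^{-z_s}<\epsilon . \tag{11e}$$

**Theorem 4.1.** *Suppose that* A2) *holds for every admissible $r$, that* B1) *and* B2) *hold, and that $\epsilon\in(0,1/4]$.*

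1. *Program* (11) *is convex in the logarithms of its variables. Besides the constraints in* B2), *it has $O(m^4+mnN)$ constraints, regardless of $\epsilon$.*
2. *For every feasible $r$, the network $\Sigma_1$ is stable with decay rate $\lambda$ with probability greater than $1-\epsilon$.*
3. *Suppose also that, for every admissible $r$, each $\xi_s$ has the gamma law with shape $\mu_s\ge1$ and unit scale. Then every admissible $r$ with $\pi(2^{18})<\epsilon$ is feasible. Consequently, the infimum $R^\circ$ of* (11) *satisfies*
$$R^\star(1)\le R^\circ\le R^\star(2^{18}).$$

*Proof.* Constraints (11a)–(11d) each bound a posynomial by a monomial, so they are convex after taking logarithms. Constraint (11e) is convex in the variables $\log z_s\ge0$, because $a\mapsto\exp(-e^a)$ is convex for $a\ge0$. This proves 1).

We claim that an admissible $r$ is feasible if and only if $A_0+\lambda I$ is Hurwitz and $\Phi(120)<\epsilon$. Put $F=A_0+\lambda I+120\sum_j\mu_jb_jc_j^\top$.

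Suppose that $r$ is feasible. By (11a) and P1), $F$ is Hurwitz and $y_s\ge-120F^{-1}b_s$. Hence $A_0+\lambda I$ is Hurwitz and $120\rho(DH)<1$. By (3), (11b), and (11c), we have $V_\ell\ge W_\ell$. Then (11d) gives $z_s\le q_s$, and (11e) gives $\Phi(120)<\epsilon$.

Conversely, suppose that $A_0+\lambda I$ is Hurwitz and $\Phi(120)<\epsilon$. Then $F$ is Hurwitz and every $q_s$ exceeds $\log4>1$. For $\delta>0$, put

$$y_s=-F^{-1}(120\,b_s+\delta\mathbf 1),\qquad V_1(s,s')=c_s^\top y_{s'}+\delta .$$

Take the least $V_\ell$ allowed by (11c) and the greatest $z_s$ allowed by (11d). As $\delta\to0$ we have $z_s\to q_s$, so all constraints hold for small $\delta$. This proves the claim.

Statements 2) and 3) now follow from Theorem 3.3 at $t=120$, since $120\cdot2048<2^{18}$. ∎

The comparison in 3) is with all admissible designs, not only with those that have a certificate of some prescribed form.

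## V. Examples

We illustrate the results with the linearized susceptible–infected–susceptible model

$$\frac{dx_i}{dt'}=-x_i+t\sum_j\beta_{ij}x_j ,$$

taking $\lambda=0$.

### A. Stability Analysis

Let the contact graph be a directed ring with $N\ge3$ nodes. The transmission rates $\beta_{i,i+1}=\xi_i$ are independent standard exponentials. Then $D=I$, and $H$ is the cyclic shift. For $t\le1/e$, formula (4) gives $W_\ell(s,s)=t^N(1-t^N)^{-\ell}$, and the minimum is attained at $\ell=N$. Thus

$$\Phi(t)=N\exp\bigl(-N(1-t^N)/t\bigr).$$

Theorem 3.3 certifies the fixed gain $1/(120e)$ with a failure probability that is exponentially small in $N$.

A fixed diagonal Lyapunov function $\sum_ip_ix_i^2$ cannot do this. Its $2\times2$ principal minors require $t\xi_i<2\sqrt{p_{i+1}/p_i}$ for every $i$. Since $a\mapsto\log(1-\exp(-e^a))$ is concave, these inequalities hold with probability at most $(1-e^{-2/t})^N$. Such a certificate therefore needs $t=O(1/\log N)$.

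### B. Network Design

In the protection problem of [1], edge $(i,j)$ has a high rate $\overline\beta$ with probability $r_{ij}$ and a low rate $\underline\beta$ otherwise, independently over the edges. Place the low rates in $A_0$. For each edge $s=(i,j)$, take

$$b_s=(\overline\beta-\underline\beta)e_i,\qquad c_s=e_j,\qquad\mu_s=r_{ij},$$

where $e_i$ is the $i$th unit vector. Then A2) and B1) hold, so every feasible point of (11) meets the reliability requirement. Bernoulli laws are not log-concave, and we do not claim near-optimality in this case.

Suppose instead that each rate is gamma distributed with a fixed shape at least one, and that protection reduces its scale. For posynomial costs and constraints, all of Theorem 4.1 then applies. The optimal value of (11) is at most that of the best design for an infection that is more transmissible by a universal factor.

## VI. Conclusion

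We have determined the probabilistic stability margin of positive networks with independent, nonnegative, log-concave uncertainty, up to a factor that depends only on the order of the subsystems. For independent gamma parameters of shape at least one, we have given a polynomial-time formula and a convex design program, both tight up to a universal gain. The constants have not been optimized, and on small networks the conditions of [1] may be numerically sharper. A matching necessary condition for laws with rare large values, such as sparse Bernoulli couplings, remains open.

## References

[1] M. Ogura and V. M. Preciado, "Optimal design of networks of positive linear systems under stochastic uncertainty," arXiv:1509.08568, 2015.

[2] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," *IEEE Trans. Automat. Control*, vol. 61, 2016.

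[3] R. Tempo, G. Calafiore, and F. Dabbene, *Randomized Algorithms for Analysis and Control of Uncertain Systems*, 2nd ed. Springer, 2013.

[4] F. Chung and M. Radcliffe, "On the spectra of general random graphs," *Electron. J. Combin.*, vol. 18, 2011.

[5] R. Latała, R. van Handel, and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," *Invent. Math.*, vol. 214, 2018.

[6] J. Alt, L. Erdős, and T. Krüger, "Spectral radius of random matrices with independent entries," arXiv:1907.13631.

[7] Y. Han, "Spectral radius concentration for inhomogeneous random matrices with independent entries," arXiv:2501.01079.

[8] R. Meller, "Two-sided moment estimates for a class of nonnegative chaoses," arXiv:1606.01806.

[9] C. Gruber and H. Kunz, "General properties of polymer systems," *Comm. Math. Phys.*, vol. 22, 1971.

[10] S. Janson, K. Oleszkiewicz, and A. Ruciński, "Upper tails for subgraph counts in random graphs," *Israel J. Math.*, vol. 142, 2004.

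[11] O. Kjellqvist and J. C. Doyle, "ν-analysis: A new notion of robustness for large systems with structured uncertainties," in *Proc. IEEE Conf. Decision and Control*, 2022.

[12] C. Kjellson and E. Tegling, "Computing robustness to sparse diagonal uncertainty," arXiv:2609.14445.

[13] B. D. Sullivan, "A summary of problems and results related to the Caccetta–Häggkvist conjecture," arXiv:math/0605646.

[14] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[15] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, 1961.

[16] P. Butkovič, *Max-linear Systems: Theory and Algorithms*. Springer, 2010.

[17] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[18] R. E. Barlow, A. W. Marshall, and F. Proschan, "Properties of probability distributions with monotone hazard rate," *Ann. Math. Statist.*, vol. 34, 1963.

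[19] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[20] P. Manurangsi, "Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph," arXiv:1611.05991, version of October 2026.

[21] S. Boyd, S.-J. Kim, L. Vandenberghe, and A. Hassibi, "A tutorial on geometric programming," *Optim. Eng.*, vol. 8, 2007.
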